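# Exact Exponents for the Number of Voronoi Partitions on Feature Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many partitions of $n$ points can be induced by $k$ generators under the divergence of a $d$-dimensional feature manifold, for fixed $d,k\ge2$.

Inaba and Imai bounded this number by $O(n^{(d+1)k})$. Put $e_+=dk+k-d-2$ and $e_-=\min\{dk,e_+\}$. We show that its exact order is $n^{e_-}$ for the Euclidean space and the classical exponential families, and that no manifold has a smaller order. The largest order is $n^{e_+}$. It is attained by an exponential family whose Fisher information is arbitrarily close to the identity, so for $k\ge d+3$ the exponent can exceed the number $dk$ of parameters. For uniformly random points, we prove that the exponents which occur are exactly the real numbers in $[e_-,e_+]$.

## 1 Introduction

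Information geometry [1] treats an exponential family as a manifold with two dual affine coordinate systems and a convex potential. The potential defines a divergence, of which the squared Euclidean distance and the Kullback-Leibler divergence are examples. Following Inaba and Imai [10], we call such a dually flat space a *feature manifold*. Its Voronoi diagrams are power diagrams whose weights are dictated by the potential [5].

A $k$-clustering of $n$ points with the least sum of divergences is induced by a Voronoi diagram, and it can be found by listing all Voronoi partitions. In the $d$-dimensional Euclidean space, Inaba, Katoh and Imai [11] bounded the length of this list by $O(n^{dk})$. Their algorithm is still the benchmark for exact $k$-means; see Bai, Fomin and Xu [4] for a faster planar algorithm and for conditional hardness when $d\ge3$. On an arbitrary feature manifold, Inaba and Imai [10, Theorem 5] obtained $O(n^{(d+1)k})$.

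Two better upper bounds follow from other work. Write
$$e_+=(d+1)(k-1)-1=dk+k-d-2,\qquad e_-=\min\{dk,e_+\}.$$
The bound of Onn and Schulman [12] for vector partitions gives $O(n^{e_+})$. Bounds on VC density [2] give $O(n^{dk})$ if the potential is definable in an o-minimal structure. In the other direction, Aviran and Onn [3] gave a lower bound with about half the exponent for vector partitions, where no potential constrains the weights. To our knowledge, matching bounds for general $d$ and $k$ were not known even in the Euclidean case. Nor was it known whether $O(n^{dk})$, which counting parameters suggests, holds for every exponential family.

In this paper, we settle both questions for all $d,k\ge2$.

- Every feature manifold has $n$ points with at least $(n/e_-)^{e_-}$ Voronoi partitions. For the classical families, the order is exactly $n^{e_-}$, in the worst case and for random points (Theorem 2).
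- One exponential family, with divergence within a factor $1\pm\varepsilon$ of the Euclidean one, has order $n^{e_+}$ for every $k$. Thus $e_+$ is the optimal exponent in the theorem of Inaba and Imai, and $O(n^{dk})$ holds for all exponential families if and only if $k\le d+2$ (Theorem 4).
- For every real $\alpha\in[e_-,e_+]$, there is an exponential family, equally close to the Euclidean case, for which $n$ uniformly random points of a ball have $\Theta(n^\alpha)$ Voronoi partitions in expectation (Theorem 4).

We begin with the known upper bounds and with a way to build exponential families from prescribed level sets. Next we introduce fan diagrams, which supply all our lower bounds. We then estimate covering numbers of Voronoi diagrams, which gives a new upper bound for random points. Finally, we combine these tools to evaluate the shatter function.

## 2 Properties of potential functions

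Throughout, $d,k\ge2$ are fixed. (For $d=1$ the regions are intervals, and there are $O(n^{k-1})$ partitions.) Implied constants may depend on $d$, $k$, the manifold and the sampling distribution. We denote the open unit ball of $\mathbf R^d$ by $\mathbb B$.

### 2.1 Divergence and Voronoi partitions

A feature manifold is an open convex set $\mathcal M\subset\mathbf R^d$ with a $C^\infty$ potential $\psi$ whose Hessian is positive definite. The dual coordinate $\eta=\nabla\psi(\theta)$ ranges over an open set $\mathcal M^*$, and the dual potential $\varphi(\eta)=\theta\cdot\eta-\psi(\theta)$ has positive definite Hessian as well. For an exponential family, $\psi$ is the logarithm of the normalizing integral, and $\nabla^2\psi$ is the Fisher information.

We give generators by their $\theta$-coordinates and data points $x$ by their $\eta$-coordinates. The divergence is
$$D(\theta\|x)=\psi(\theta)+\varphi(x)-\theta\cdot x.$$
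Among distinct generators $\theta_1,\dots,\theta_k$, the one nearest to $x$ therefore maximizes
$$f_j(x)=\theta_j\cdot x-\psi(\theta_j).\tag{1}$$

**Definition 1 (Diagram)** *A diagram is a tuple $f=(f_1,\dots,f_k)$ of affine functions with distinct gradients. It labels a point $x$ by the least index $j$ maximizing $f_j(x)$. The diagrams $(f_j)_j$ and $(\lambda f_j+g)_j$, where $\lambda>0$ and $g$ is affine, are called equivalent. Diagrams of the form (1) are the $\nabla^*$-Voronoi diagrams.*

Equivalent diagrams give the same labels. We identify the function $v\cdot x-h$ with the vector $(v,h)\in\mathbf R^{d+1}$.

**Definition 2 (Shatter function)** *The generalized primary shatter function $\pi(n)$ is the largest number of labelings of an $n$-point subset of $\mathcal M^*$ by $\nabla^*$-Voronoi diagrams. The expected number of labelings of $n$ independent points with distribution $\mu$ is $\bar\pi_\mu(n)$. If $\mu$ is uniform on $\mathbb B$, we write $\bar\pi(n)$.*

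Counting unlabeled partitions changes these numbers by a factor of at most $k!$.

### 2.2 Known upper bounds

**Theorem 1 (from [12] and [2])**

(a) *On every feature manifold, $\pi(n)=O(n^{e_+})$.*

(b) *If the restriction of $\psi$ to $K\subset\mathcal M$ is definable in an o-minimal expansion of the real field, then generators in $K$ induce $O(n^{dk})$ labelings of any $n$ points.*

**Proof:** (a) The labeling of a set $X$ is determined by the signs of $f_i(x)-f_j(x)$, $x\in X$. These are $n\binom k2$ linear forms in $(f_2-f_1,\dots,f_k-f_1)\in\mathbf R^{e_++1}$. A central arrangement of $O(n)$ hyperplanes in this space has $O(n^{e_+})$ faces.

(b) By [2, Theorem 1.1], a definable family of sets with $e$ real parameters cuts out $O(t^e)$ subsets from any $t$-element set. (The o-minimal case is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski.) Apply this to the graphs of the labelings, on the set $X\times\{1,\dots,k\}$. □

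The exponential function and the Gamma function on $(0,\infty)$ are definable in a common o-minimal structure [8]. Hence (b) applies, with $K=\mathcal M$, to the Euclidean space and to the normal, finite discrete, product Poisson, gamma, beta and Dirichlet families. We call these the *classical families*. Restricted analytic functions also generate an o-minimal structure [7]. Since the potential of an exponential family is analytic, (b) gives $O(n^{dk})$ for every exponential family when the generators are confined to a fixed compact set.

### 2.3 Exponential families close to the normal family

Fix $0<\varepsilon\le1/2$. We consider potentials on $\mathcal M=\mathcal M^*=\mathbf R^d$ with
$$\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad(1-\varepsilon)I\preceq\nabla^2\psi\preceq(1+\varepsilon)I.\tag{2}$$
The divergence between the points with coordinates $\theta$ and $\theta'$ is then within a factor $1\pm\varepsilon$ of $|\theta-\theta'|^2/2$. The first lemma is an instance of Laplace's method.

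**Lemma 1** *Let $\Psi$ be an even $C^\infty$ function satisfying (2). There is an exponential family whose potential $\psi$ satisfies (2), and for which $\psi-\Psi$ and $\nabla\psi-\nabla\Psi$ are bounded.*

**Proof:** Let $V$ be the Legendre transform of $\Psi$. It is even, and $(1+\varepsilon)^{-1}I\preceq\nabla^2V\preceq(1-\varepsilon)^{-1}I$. Take the densities proportional to $e^{\theta\cdot x-V(x)}$ on $\mathbf R^d$, with
$$\psi(\theta)=\log\int e^{\theta\cdot x-V(x)}dx-\log\int e^{-V(x)}dx.$$
This function is even and vanishes at $0$.

The exponent $\theta\cdot x-V(x)$ attains its maximum $\Psi(\theta)$ at $x_\theta=\nabla\Psi(\theta)$, and
$$-|x-x_\theta|^2\le\theta\cdot x-V(x)-\Psi(\theta)\le-|x-x_\theta|^2/3.$$
Hence $\psi-\Psi$ is bounded, and the density is $O(e^{-|x-x_\theta|^2/3})$. Its mean $\nabla\psi(\theta)$ is thus within $O(1)$ of $x_\theta$.

Let $Y$ have this density, so that $\nabla^2\psi(\theta)=\operatorname{Cov}Y$. By the Brascamp-Lieb inequality [6], a density proportional to $e^{-U}$ with $\nabla^2U\succeq\kappa I$ has covariance at most $\kappa^{-1}I$. Taking $U=V-\theta\cdot x$ gives the upper bound in (2). For a unit vector $u$, integration by parts gives
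$$\mathrm E\big[u\cdot(Y-\mathrm EY)\,\partial_uU(Y)\big]=1,\qquad \mathrm E\big[(\partial_uU(Y))^2\big]=\mathrm E\big[\partial_u^2U(Y)\big]\le(1-\varepsilon)^{-1}.$$
The Cauchy-Schwarz inequality now gives $\operatorname{Var}(u\cdot Y)\ge1-\varepsilon$. □

Next we prescribe the shape of the potential at each scale. Put
$$A=\{v\mid 1/2\le|v|\le2\},\qquad\psi_R(v)=R^{-2}\psi(Rv),$$
and let $\|\cdot\|$ be the norm of $C^1(A)$.

**Lemma 2** *There is $\delta_0=\delta_0(d,\varepsilon)>0$ with the following property. Let $\chi_0=0,\chi_1,\chi_2,\dots$ be smooth even functions on $\mathbf R^d\setminus\{0\}$, homogeneous of degree 2, with $C^2(A)$-norm at most $\delta_0$. Then there are an exponential family satisfying (2) and a smooth curve $\tau\mapsto\Psi_\tau$ in $C^1(A)$ such that, for $\tau\ge2$ and $p\ge1$:*

(a) *$\|\psi_R-\Psi_\tau\|=O(1/R)$, where $R=e^\tau$;*

(b) *$\Psi_{4p}(v)=|v|^2/2+\chi_p(v)$ on $A$;*

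(c) *$\|\partial_\tau\Psi_\tau\|=O(\|\chi_p-\chi_{p-1}\|+\|\chi_{p+1}-\chi_p\|)$ if $|\tau-4p|\le2$.*

**Proof:** Choose a smooth function $\omega$, supported in $(-3,3)$ and equal to 1 on $[-1,1]$, with $\sum_{p\in\mathbf Z}\omega(\tau-4p)=1$. Define
$$\Psi(\theta)=\frac{|\theta|^2}2+\sum_{p\ge1}\omega(\log|\theta|-4p)\chi_p(\theta).$$
This function is smooth and even, and it equals $|\theta|^2/2$ near $0$. By homogeneity,
$$\Psi_\tau(v):=e^{-2\tau}\Psi(e^\tau v)=\frac{|v|^2}2+\sum_{p\ge1}\omega(\tau+\log|v|-4p)\chi_p(v).$$
For $|u|=1$ we get $\nabla^2\Psi(e^\tau u)=\nabla^2\Psi_\tau(u)=I+O(\delta_0)$, with a constant depending only on $d$ and $\omega$. So Lemma 1 applies if $\delta_0$ is small, and it gives (a). Part (b) holds because $|\log|v||<1$ on $A$. For $|\tau-4p|\le2$, we have on $A$
$$\Psi_\tau=\Psi_{4p}+\sum_{i=p\pm1}\omega(\tau+\log|v|-4i)(\chi_i-\chi_p),$$
which gives (c). □

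## 3 Fan diagrams

For a diagram $f$, define
$$b_{ij}(f)=\frac{f_i-f_j}{|f_i-f_j|},\qquad N(f)=\frac{(f_2-f_1,\dots,f_k-f_1)}{|f_2-f_1|}.$$
The vector $b_{ij}$ describes an oriented bisector. The map $N$ is a submersion into the $e_+$-dimensional manifold $S^d\times\mathbf R^{(d+1)(k-2)}$, and its fibers are the equivalence classes. In particular,
$$\ker dN_f=\{(\lambda f_j+g)_j\mid\lambda\in\mathbf R,\ g\text{ affine}\}.\tag{3}$$
This section studies diagrams near which $N(f)$ can be read from the labels.

### 3.1 Fans and their intercepts

**Definition 3 (Fan)** *Call the pairs $\{1,j\}$ $(2\le j\le k)$ and $\{j,j+1\}$ $(2\le j<k)$ edges. A diagram $f$ is a fan in an open set $U$ if*

1. *for every edge $\{i,j\}$, there is $x_{ij}\in U$ at which $f_i=f_j>f_l$ for all $l\ne i,j$;*
2. *the gradients of $f_1,f_j,f_{j+1}$ are affinely independent for $2\le j<k$.*

The fans in $U$ form an open set, which is invariant under equivalence.

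Fix a fan $f^0$ in $U$. For each edge, choose orthonormal coordinates $(y,z)\in\mathbf R^{d-1}\times\mathbf R$ with origin $x_{ij}$ and with $z$-axis along $\nabla(f_i^0-f_j^0)$. For small $\rho$, the cylinders $Z_{ij}=\{|y|<\rho,\ |z|<\rho\}$ are disjoint subsets of $U$, and all $f$ close to $f^0$ have two properties:

- only the labels $i$ and $j$ occur in $Z_{ij}$;
- $f_i-f_j$ is a positive multiple of $z-w^f_{ij}(y)$, where $w^f_{ij}$ is affine and $|w^f_{ij}(y)|<\rho$ for $|y|<\rho$.

Fix affinely independent points $y_1,\dots,y_d$ with $|y_\nu|<\rho$. We call the numbers $w^f_{ij}(y_\nu)$ the *intercepts* of $f$, and collect them in a vector $\xi(f)$, which depends smoothly on $f$.

The next argument, by a chain of triangles, is familiar from the study of indecomposable polytopes [13].

**Lemma 3** *There is a smooth map $\Lambda$, defined near $\xi(f^0)$, with $N(f)=\Lambda(\xi(f))$ for all $f$ near $f^0$.*

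**Proof:** The intercepts determine $w^f_{ij}$ linearly, and hence $b_{ij}$ smoothly, for every edge. Write $N=(N_2,\dots,N_k)$. Then $N_2=b_{21}$, and
$$N_{j+1}=\lambda b_{j+1,1}=N_j+\lambda'b_{j+1,j}$$
for some scalars $\lambda,\lambda'$. By condition 2, the vectors $b_{j+1,1}$ and $b_{j+1,j}$ are linearly independent. Taking inner products with them gives a nonsingular $2\times2$ system for $\lambda,\lambda'$. So $N_{j+1}$ is a smooth function of $N_j$ and these two vectors, and the lemma follows by induction. □

### 3.2 Counting labelings near a fan

**Lemma 4** *Let $F$ be a smooth map from an open subset $P$ of a Euclidean space to the set of diagrams. Suppose that, at some point of $P$, $F$ is a fan in $U$ and $N\circ F$ has rank $e\ge1$. Then for every $n$, the diagrams in $F(P)$ induce at least $(n/e)^e$ labelings of some $n$-point subset of $U$.*

**Proof:** By Lemma 3, $\xi\circ F$ has rank at least $e$ at that point. So some $e$ intercepts form a submersion, and they take all values in an open box $I_1\times\dots\times I_e$.

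Each of these intercepts belongs to its own segment $\{y_\nu\}\times(-\rho,\rho)$ in some $Z_{ij}$. Place $\lfloor n/e\rfloor$ points on this segment, with $z$-coordinates in the corresponding side of the box. The points above the intercept have label $i$, and those below have label $j$. The $e$ cuts can be chosen independently, which gives $(\lfloor n/e\rfloor+1)^e$ labelings. The remaining points are placed arbitrarily. □

**Lemma 5** *Let $f^0$ be a fan in $U$, and let $\mu$ dominate a positive multiple of Lebesgue measure on $U$. Then $N(f^0)$ has an open neighborhood $\mathcal W$ with the following property. Let $\gamma>0$, and let $\mathcal F$ be a finite family of diagrams whose images under $N$ lie in $\mathcal W$ and have mutual distances at least $\gamma/n$. Then the expected number of labelings of $n$ independent $\mu$-points by $\mathcal F$ is at least $c|\mathcal F|$, where $c>0$ depends on $\gamma$ but not on $n$ or $\mathcal F$.*

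**Proof:** If $\mathcal W$ is small, we may replace the diagrams by equivalent ones close to $f^0$. The set where $f$ and $f'$ give different labels has measure at least
$$c_0\sum_{\text{edges}}\int_{|y|<\rho}|w^f_{ij}-w^{f'}_{ij}|\,dy\ \ge\ c_1|\xi(f)-\xi(f')|\ \ge\ c_2|N(f)-N(f')|.$$
Here we used the equivalence of norms on affine functions, and then Lemma 3. Thus $f$ and $f'$ label the sample identically with probability at most $\exp(-c_2n|N(f)-N(f')|)$.

The points $nN(f')$, $f'\in\mathcal F$, are $\gamma$-separated in a Euclidean space of fixed dimension. For each $f$, these probabilities therefore sum to at most a constant $C$. Let $T$ count the ordered pairs in $\mathcal F$, equal pairs included, that label the sample identically. Then $\mathrm ET\le C|\mathcal F|$. By the Cauchy-Schwarz inequality, there are at least $|\mathcal F|^2/T$ labelings. By Jensen's inequality, the expectation of this is at least $|\mathcal F|/C$. □

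### 3.3 Two constructions of fans

Let $a_j=(\cos(j/k),\sin(j/k),0,\dots,0)$ for $j=1,\dots,k$. As a function of $l$, the product $a_l\cdot(a_j+a_{j+1})$ is largest exactly at $l=j$ and $l=j+1$.

**Lemma 6** *On any feature manifold, let $F$ send $k$ generators to their diagram (1), and let $U\subset\mathcal M^*$ be open and nonempty. There are generators at which $F$ is a fan in $U$ and $N\circ F$ has rank $e_-$.*

**Proof:** Put $\sigma_1=0$ and $\sigma_j=a_j$ for $j\ge2$. The Euclidean diagram $(\sigma_j\cdot y-|\sigma_j|^2/2)_j$ is a fan in $\{|y|<3\}$, as the points $a_j/2$ and $a_j+a_{j+1}$ show.

Choose $\theta_0$ with $\eta_0=\nabla\psi(\theta_0)\in U$, and a matrix $L$ with $L^T\nabla^2\psi(\theta_0)L=I$. For the generators $\theta_j=\theta_0+\delta L\sigma_j$, Taylor's formula gives
$$\delta^{-2}(f_j-f_1)(\eta_0+\delta L^{-T}y)\longrightarrow\sigma_j\cdot y-|\sigma_j|^2/2\qquad(\delta\to0).$$
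For small $\delta$, these generators thus give a fan in $U$.

The function $\varphi$ is not affine on any open set, so the vectors $(1,\eta,\varphi(\eta))$ over any nonempty open set span $\mathbf R^{d+2}$. Put $\eta_j=\nabla\psi(\theta_j)$. By moving the generators slightly, one at a time, we keep a fan and make the $k$ vectors $(1,\eta_j,\varphi(\eta_j))$ have rank $\min\{k,d+2\}$.

The differential of $F$ sends $(\dot\theta_j)_j$ to $(\dot\theta_j\cdot(x-\eta_j))_j$. It is injective, and its image consists of the tuples whose $j$-th function vanishes at $\eta_j$ for each $j$. Since $f_j(\eta_j)=\varphi(\eta_j)$, the intersection of this image with (3) is given by
$$\lambda\varphi(\eta_j)+g(\eta_j)=0\qquad(j=1,\dots,k).$$
It has dimension $\max\{d+2-k,0\}$. The rank of $N\circ F$ is $dk$ minus this number, which is $e_-$. □

**Lemma 7** *Let $k\ge d+3$. There is a fan $(u_j^0,h_j^0)_j$ in $\mathbb B$ such that $h_1^0=0$, the $u_j^0$ are unit vectors, $u_i^0\ne\pm u_j^0$ for $i\ne j$, and $u_1^0,\dots,u_{d+1}^0$ are affinely independent. Moreover, $(u_j^0,\lambda h_j^0)_j$ is a fan in $\mathbb B$ for all $0<\lambda\le1$.*

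**Proof:** Take $f_1=a_1\cdot x$ and $f_j=a_j\cdot x-c$ for $j\ge2$, with $c>0$ small. Condition 1 holds at
$$x_{1j}=\frac{c\,a_j}{1-a_1\cdot a_j},\qquad x_{j,j+1}=\frac{a_j+a_{j+1}}4.$$
Condition 2 holds because three distinct points of a circle are not collinear. A small generic perturbation of the gradients within the unit sphere gives the first claim. For the second, multiply the points $x_{ij}$ of the perturbed fan by $\lambda$. □

## 4 Covering numbers of Voronoi diagrams by divergence

Let $\operatorname{cov}(S,\delta)$ be the least number of balls of radius $\delta$ that cover $S$, and put $b(f)=(b_{ij}(f))_{i<j}$. We bound the number of labelings of random points by covering the vectors $b(f)$.

**Lemma 8** *For any family $\mathcal F$ of diagrams, the expected number of labelings of $n$ uniform points of $\mathbb B$ is $O(\operatorname{cov}(b(\mathcal F),1/n))$.*

**Proof:** Consider the diagrams belonging to one ball of the cover, and fix one of them, $f$. Another one can label $x\in\mathbb B$ differently only if $|b_{ij}(f)(x)|\le3/n$ for some $i,j$.

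For a unit vector $(v,h)$ and $n\ge12$, the set $\{x\in\mathbb B\mid|v\cdot x-h|\le3/n\}$ is empty unless $|v|\ge1/4$. In either case it has volume $O(1/n)$. So the labels can vary only on a set of probability $\beta=O(1/n)$. If $Y$ sample points fall in this set, the ball contributes at most $k^Y$ labelings, and $\mathrm Ek^Y=(1+(k-1)\beta)^n=O(1)$. □

A bisector is not a Lipschitz function of two generators that approach each other. We handle this by recording the direction between them, as is done in compactifying configuration spaces [14].

**Lemma 9** *Let $K$ be a compact convex body and $Z\subset K$. Let $S\subset Z^k$ be a semialgebraic set of dimension at most $e$, consisting of tuples of distinct points. Let $\mathcal G$ be a family of maps $K\to\mathbf R^{d+1}$ that is bounded in $C^2(K)$, with*
$$|G(y)-G(y')|\ge c|y-y'|\qquad(G\in\mathcal G,\ y,y'\in Z)$$
*for some $c>0$. If $\operatorname{cov}(\mathcal G,\delta)=O(\delta^{-s})$ in $C^1(K)$, then the vectors $b(G(y_1),\dots,G(y_k))$, with $G\in\mathcal G$ and $(y_j)_j\in S$, have covering number $O(\delta^{-e-s})$.*

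**Proof:** Append to each tuple in $S$ the directions $\nu_{ij}=(y_i-y_j)/|y_i-y_j|$. This gives a bounded semialgebraic set $\hat S$ of dimension at most $e$. Every such set has covering number $O(\delta^{-e})$ [15, Chapter 5]. We have
$$\frac{G(y_i)-G(y_j)}{|y_i-y_j|}=\int_0^1dG\big(y_j+t(y_i-y_j)\big)\,\nu_{ij}\,dt.$$
By the $C^2$ bound, the right-hand side is a Lipschitz function on $\mathcal G\times\hat S$, where $\mathcal G$ carries the $C^1$ metric. Its length is at least $c$, so its normalization $b_{ij}$ is Lipschitz too. Take the product of the two covers. □

**Lemma 10** *Let $\psi$ satisfy (2), and let $s>1$. Suppose that, for all small $\delta$, the functions $\psi_R$ with $R\ge1/\delta$ are covered by $O(\delta^{-s})$ balls of radius $O(\delta)$ in $C^1(A)$. Then $\bar\pi(n)=O(n^{dk-1+s})$.*

**Proof:** Every $\psi_R$ satisfies (2), and so
$$|v|^2/4\le\psi_R(v)\le|v|^2,\qquad v\cdot\nabla\psi_R(v)\ge|v|^2/2.\tag{4}$$
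Deleting the generators whose labels do not occur in $\mathbb B$ changes no label there. There are at most $2^k$ choices for the set of remaining indices, and the claimed bound increases with $k$. It therefore suffices to count diagrams in which all $k\ge2$ labels occur in $\mathbb B$.

Put $R_j=\sqrt{2\psi(\theta_j)}$. Since label $i$ occurs in $\mathbb B$,
$$(R_i^2-R_j^2)/2=\psi(\theta_i)-\psi(\theta_j)\le|\theta_i|+|\theta_j|\le\sqrt2(R_i+R_j).$$
Hence $|R_i-R_j|<3$ for all $i,j$.

If $R_1<16$, all generators lie in the ball of radius 27. Lemma 9 with the single map $G(\theta)=(\theta,\psi(\theta))$, followed by Lemma 8, shows that these diagrams contribute $O(n^{dk})$.

Now let $R=R_1\ge16$. The diagram is equivalent to $(v_j,h_j)_j$, where
$$v_j=\theta_j/R,\qquad h_j=\frac{R_j^2-R^2}{2R}.$$
Here $h_1=0$, $|h_j|\le4$, and
$$\psi_R(v_j)=\frac12+\frac{h_j}R.\tag{5}$$

We parametrize the surface (5) by a cylinder. For $1/2\le|u|\le1$ and $|h|\le4$, let $r=r_R(u,h)>0$ be the unique solution of $\psi_R(ru)=1/2+h/R$. By (4), $ru\in A$ and $1/2\le r\le4$. Also by (4), $u\cdot\nabla\psi_R\ge1/8$ on the part of the ray through $u$ that lies in $A$. Implicit differentiation gives
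$$\nabla_ur=-\frac{r\,\nabla\psi_R(ru)}{u\cdot\nabla\psi_R(ru)},\qquad\partial_hr=\frac{1/R}{u\cdot\nabla\psi_R(ru)}.\tag{6}$$
Since the Hessians of the $\psi_R$ are uniformly bounded, the functions $r_R$ are bounded in $C^2$. The mean value theorem along the ray gives
$$|r_R-r_{R'}|=O\big(\|\psi_R-\psi_{R'}\|+|1/R-1/R'|\big).$$
By (6) and the Hessian bound, the same estimate holds for the first derivatives of $r_R-r_{R'}$.

We next cover the pairs $(\psi_R,1/R)$. For $R\ge1/\delta$, the hypothesis gives $O(\delta^{-s})$ balls of radius $O(\delta)$. With $R=e^\tau$, the derivative $\partial_\tau\psi_R=v\cdot\nabla\psi_R-2\psi_R$ is bounded in $C^1(A)$. The range $16\le R\le1/\delta$ is thus a curve of length $O(\log(1/\delta))$, and it needs $O(\delta^{-1}\log(1/\delta))=O(\delta^{-s})$ balls. So the family $\{r_R\}_{R\ge16}$ has covering number $O(\delta^{-s})$ in $C^1$.

Fix a smooth function $\zeta$ with $\zeta=0$ on $[0,2/3]$ and $\zeta(1)=1$. On $K=\{|u|\le1,\ |h|\le4\}$, put
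$$G_R(u,h)=\big(\zeta(|u|)\,r_R(u,h)\,u,\ h\big),$$
and let $Z$ be the part of $K$ with $|u|=1$. For unit vectors $u,u'$ and $r,r'\ge1/2$,
$$|ru-r'u'|^2=(r-r')^2+rr'|u-u'|^2\ge|u-u'|^2/4.$$
Hence the maps $G_R$ satisfy the assumptions of Lemma 9.

By (5), $(v_j,h_j)=G_R(v_j/|v_j|,h_j)$. The tuples of distinct points of $Z$ with $h_1=0$ form a semialgebraic set of dimension $dk-1$. Lemmas 9 and 8 now give $O(n^{dk-1+s})$. □

## 5 Exact order of the generalized primary shatter function

### 5.1 The smallest exponent

**Theorem 2** *On every feature manifold, $\pi(n)\ge(n/e_-)^{e_-}$ for all $n$. If $\mu$ dominates a positive multiple of Lebesgue measure on a nonempty open subset of $\mathcal M^*$, then $\bar\pi_\mu(n)=\Omega(n^{e_-})$.*

*Consequently, $\pi(n)$ and $\bar\pi_\mu(n)$ are both*
$$\Theta\big(n^{\min\{dk,\ dk+k-d-2\}}\big)$$
*if $k\le d+2$, or if $\psi$ is definable in an o-minimal expansion of the real field. This includes the Euclidean space and all classical families.*

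**Proof:** Lemmas 6 and 4 give the first bound. For the second, take the generators of Lemma 6. The map $N\circ F$ is bi-Lipschitz on a suitable small $e_-$-dimensional disc through them, and it maps this disc into the neighborhood $\mathcal W$ of Lemma 5. Apply that lemma to a $1/n$-separated subset of the disc with $\Omega(n^{e_-})$ elements. The upper bounds are those of Theorem 1. □

### 5.2 Exponents above the number of parameters

For $k\ge d+3$, we have $e_-=dk<e_+$. To pass the exponent $dk$, we use the fact that dilating generators about the center of a sphere on which they lie does not change their Euclidean Voronoi diagram. One diagram thus has infinitely many disjoint realizations, and the potential can be modified near each of them independently. A related phenomenon, that arbitrarily many homothets of a smooth convex surface in $\mathbf R^3$ can pass through four points, was found by Icking, Klein, Lê and Ma [9].

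We first use this idea in its simplest form. It shows that the bound for compact sets of generators, noted after Theorem 1, fails if analyticity is weakened to smoothness.

**Theorem 3** *Let $k\ge d+3$. There is a $C^\infty$ potential satisfying (2), equal to $|\theta|^2/2$ outside $\mathbb B$, such that for every $n$, generators in $\mathbb B$ induce at least $(n/e_+)^{e_+}$ labelings of some $n$ points of $\mathbb B$.*

**Proof:** Take $u_j^0$ from Lemma 7, and put $r_i=2^{-i}$ for $i\ge1$. Choose smooth functions $\beta_{ij}$ with disjoint compact supports in $\mathbb B\setminus\{0\}$, such that $\beta_{ij}=1$ near $r_iu_j^0$. If the numbers $\kappa_i>0$ are small enough, then for all coefficients $|c_{ij}|\le\kappa_i$ the series
$$\psi(\theta)=|\theta|^2/2+\sum_{i,j}c_{ij}\beta_{ij}(\theta)$$
converges uniformly with all derivatives, and $\psi$ satisfies (2).

Assign to the integers $n$ disjoint index sets $I_n$ of size $\lceil(n/e_+)^{e_+}\rceil$. The diagram $(u_j^0,0)_j$ has an open neighborhood $P_n$ such that, for $i\in I_n$ and $(v_j,h_j)_j\in P_n$,
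$$\beta_{ij}(r_iv_j)=1,\qquad\big|r_i^2(1-|v_j|^2)/2+r_ih_j\big|\le\kappa_i.$$
If we take the quantity inside the absolute value as $c_{ij}$, then $\psi(r_iv_j)=r_i^2/2+r_ih_j$. The generators $r_iv_j$ then give a diagram equivalent to $(v_j,h_j)_j$. In this way, any $|I_n|$ members of $P_n$ can be realized together, one for each $i\in I_n$.

By Lemma 7, $P_n$ contains a fan in $\mathbb B$. Lemma 4, with $F$ the identity and $e=e_+$, gives $|I_n|$ members of $P_n$ that label some $n$ points in distinct ways. Realize these for every $n$. □

For an exponential family, the realizations must leave every compact set. We place them on larger and larger level sets of the potential. The number of shapes taken by these level sets then controls the exponent, and we obtain our main result.

**Theorem 4** *Let $d,k\ge2$ and $0<\varepsilon\le1/2$. For every real $\alpha\in[e_-,e_+]$, there is an exponential family on $\mathbf R^d$, with Fisher information between $(1-\varepsilon)I$ and $(1+\varepsilon)I$ everywhere, such that*
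$$\bar\pi(n)=\Theta(n^\alpha).$$
*No exponent outside this interval occurs on any feature manifold with $\mathbb B\subset\mathcal M^*$.*

*Moreover, there is one such family, depending only on $d$ and $\varepsilon$, for which $\pi(n)$ and $\bar\pi(n)$ are $\Theta(n^{dk+k-d-2})$ for every $k\ge2$.*

**Proof:** Theorems 1 and 2 exclude exponents outside the interval. By Theorem 2, the normal family $\psi=|\theta|^2/2$ gives $\alpha=e_-$. So let $k\ge d+3$ and $\alpha>dk$, and put
$$m=k-d-1,\qquad s=\alpha-dk+1\in(1,m].$$

*Step 1: a family of shapes.* Take the fan $(u_j^0,h_j^0)_j$ of Lemma 7, and its neighborhood $\mathcal W$ from Lemma 5. Since $u_i^0\ne\pm u_j^0$ for $i\ne j$, there are smooth even functions $q_1,\dots,q_m$ on $\mathbf R^d\setminus\{0\}$, homogeneous of degree 2, with
$$q_i(u_j^0)=\begin{cases}1&\text{if }j=d+1+i,\\0&\text{otherwise.}\end{cases}$$
For small $t\in\mathbf R^m$, put $Q_t(v)=|v|^2/2+t\cdot q(v)$. The level set $Q_t=1/2$ meets the ray through a unit vector $u$ at
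$$v_t(u)=(1+2\,t\cdot q(u))^{-1/2}u.$$
For $u\in(S^{d-1})^k$ and $h\in\mathbf R^k$ with $h_1=0$, define
$$\Phi(u,h,t)=N\big((v_t(u_j),h_j)_j\big).$$

We claim that $d\Phi$ is injective at $(u^0,h^0,0)$. By (3), a vector $(\dot u,\dot h,\dot t)$ in its kernel satisfies
$$\dot u_j-(\dot t\cdot q(u_j^0))\,u_j^0=\lambda u_j^0+w,\qquad\dot h_j=\lambda h_j^0+w_0$$
for some $\lambda,w_0\in\mathbf R$ and $w\in\mathbf R^d$. As $\dot u_j\perp u_j^0$, we get
$$-\dot t\cdot q(u_j^0)=\lambda+w\cdot u_j^0.$$
For $j\le d+1$ the left-hand side is zero, so affine independence gives $\lambda=0$ and $w=0$. The remaining $j$ give $\dot t=0$, and then $\dot u=0$. Finally, $\dot h_1=0$ gives $w_0=0$ and $\dot h=0$. This proves the claim.

Hence there are a neighborhood $P$ of $(u^0,h^0)$, of dimension $dk-1$, and a number $\kappa>0$, such that $\Phi$ is bi-Lipschitz on $P\times[0,\kappa]^m$ and maps it into a compact subset of $\mathcal W$. We take $\kappa$ so small that, for all $t\in[0,\kappa]^m$, the function $t\cdot q$ has $C^2(A)$-norm at most $\min\{\delta_0,1/4\}$.

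*Step 2: the exponential family.* For $l\ge1$, consider the grid
$$T_l=\kappa2^{-l}\{0,1,\dots,\lfloor2^{ls/m}\rfloor\}^m\subset[0,\kappa]^m.$$
It has $\Theta(2^{ls})$ points. Traversing a spanning tree gives a closed walk from $0$ that visits all of $T_l$ in $O(2^{ls})$ steps of length $\kappa2^{-l}$. Call this walk *stage $l$*.

Concatenate the stages $l=1,2,\dots$ into a sequence $t_0=0,t_1,t_2,\dots$. An index $p\ge1$ belongs to the stage that contains the step from $t_{p-1}$ to $t_p$. Every index of stage $l$ satisfies $p\ge l$, and every point of $T_l$ equals $t_p$ for such an index. Let $\psi$ be the potential given by Lemma 2 for $\chi_p=t_p\cdot q$.

*Step 3: the upper bound.* We verify the hypothesis of Lemma 10. It is enough to take $\delta=2^{-L}$ with $L$ an integer. For $R\ge1/\delta$, Lemma 2(a) puts $\psi_R$ within $O(\delta)$ of the curve $\Psi_\tau$, $\tau\ge2$, so we cover this curve.

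If $p$ belongs to stage $l$, then by Lemma 2(b) and (c), the arc $|\tau-4p|\le2$ passes through $Q_{t_p}$ and has length $O(2^{-l})$. Since $s>1$, the stages $l\le L$ form a curve of length
$$O\Big(\sum_{l\le L}2^{l(s-1)}\Big)=O(2^{L(s-1)}).$$
This part is covered by $O(2^{Ls})$ balls of radius $\delta$.

Every later arc is within $O(\delta)$ of some $Q_t$ with $t\in[0,\kappa2^{-L+Ls/m}]^m$. This cube is also covered by $O(2^{Ls})$ balls of radius $\delta$, and $t\mapsto Q_t$ is Lipschitz. Lemma 10 gives
$$\bar\pi(n)=O(n^{dk-1+s})=O(n^\alpha).$$

*Step 4: the lower bound.* For large $n$, choose $l$ with $n\le2^l<2n$. Let $P_l\subset P$ be a $2^{-l}$-separated set with $\Omega(2^{l(dk-1)})$ elements.

For each $(u,h,t)\in P_l\times T_l$, choose an index $p$ of stage $l$ with $t_p=t$, and put $R=e^{4p}\ge e^{4l}$. Let $v_j$ be the point on the ray through $u_j$ that satisfies (5), and take the generators $\theta_j=Rv_j$. Their functions (1) are
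$$f_j(x)=R(v_j\cdot x-h_j)-R^2/2,$$
so their diagram $f$ is equivalent to $(v_j,h_j)_j$.

For large $l$, (4) gives $v_j\in A$. Lemma 2(a) and (b) then give $Q_t(v_j)=1/2+O(1/R)$, and by homogeneity $|v_j-v_t(u_j)|=O(1/R)$. Therefore, uniformly,
$$N(f)=\Phi(u,h,t)+O(e^{-4l}).$$

The values of $\Phi$ on $P_l\times T_l$ have mutual distances $\Omega(2^{-l})$, and $e^{-4l}=o(2^{-l})$. For large $n$, the points $N(f)$ thus lie in $\mathcal W$ and have mutual distances $\Omega(1/n)$. Lemma 5 gives
$$\bar\pi(n)=\Omega(|P_l|\,|T_l|)=\Omega(n^\alpha).$$

*Step 5: one family for all $k$.* For each $k\ge d+3$, construct $q$, $\kappa$ and the stages as above, with $s=m$. Each pair $(k,l)$ gives a finite list of functions $t\cdot q$ admissible in Lemma 2, whose constant $\delta_0$ does not depend on $k$. Concatenate all these lists in order of increasing $k+l$, and apply Lemma 2.

An index in the list $(k,l)$ still satisfies $p\ge l$. Step 4 used nothing else about the order of the sequence, so it gives $\bar\pi(n)=\Omega(n^{e_+})$ for every $k\ge d+3$. For $k\le d+2$, Theorem 2 gives the same bound. Since $\bar\pi(n)\le\pi(n)=O(n^{e_+})$ by Theorem 1(a), the proof is complete. □

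## 6 Concluding Remarks

Theorems 2 and 4 give the length of the list of all Voronoi partitions. They are not lower bounds for the clustering problem itself, which can sometimes be solved without producing this list [4].

For uniformly random points, all possible exponents have been determined. In the worst case, we have determined the smallest and the largest, and the following question remains.

**Problem 1 (Intermediate worst-case exponents)** *Let $k\ge d+3$. For which $\alpha$ strictly between $dk$ and $dk+k-d-2$ is there a feature manifold with $\pi(n)=n^{\alpha+o(1)}$? In particular, must $\alpha$ be an integer?*
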